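# A Short Proof of Order-Optimality for Coded Multicasting with Multiple Random Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared link caching network with multiple random requests, each of $n$ users caches $M<m$ files' worth of an $m$-file library and places $L$ independent requests from a common distribution. Ji, Tulino, Llorca and Caire stated that, as the number of packets per file grows, uniform random placement with coded multicasting achieves the rate $\min\{L(m/M-1),Ln,m-M\}$, and that this rate is order-optimal for Zipf demands with parameter $\alpha\in[0,1)$. We give a short, self-contained proof. If the least popular file has probability $q_m>0$, this rate is within a factor $2+2/(mq_m)$ of the optimal average rate, for all $n$, $m$, $L$ and $M<m$. The factor is at most $2+2/(1-\alpha)$ for Zipf demands with $\alpha\in[0,1)$, and it is $4$ for uniform demands. The converse is one linear inequality with the rate on both sides. It needs no count of distinct requests, no division into regimes and no numerical evaluation.

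## I. Introduction

Video traffic concentrates on a limited catalogue, so memory near the users can replace part of the transmission. The basic model for this tradeoff is the *shared link caching network*, where a server with $m$ files broadcasts to $n$ users with caches of size $M$. Maddah-Ali and Niesen determined its worst-case rate within a constant factor, with coordinated [1] and with random [2] placement. Random demands with one request per user were studied in [3]–[5]. Worst-case demands with $L$ requests per user were studied in [6], [7].

Ji, Tulino, Llorca and Caire [8] combined the two features. Their main result [8, Theorems 2–4] is that Uniform Placement (UP) with Greedy Constrained Local Coloring (GCLC) is order-optimal for Zipf demands with $\alpha\in[0,1)$, as the number of packets grows. For $\alpha=0$ they tabulate the gap in more than twenty regimes. They omit the converse, and indicate that it follows by combining the ideas of [4] and [6].

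Cleaner converses were later found for $L=1$. For uniform demands, Wang, Lim and Gastpar [9] obtained a gap of $4.7$, by a single-letter bound and an analysis of its corner points. Wang, Saeedi Bidokhti and Wigger [10] obtained $2.507$, by a sequential bound and a numerical maximization. Yu, Maddah-Ali and Avestimehr [11] obtained $2.00884$. The last two constants are smaller than ours, and our aim is the shortest argument that covers every $L$.

The closest proof to ours is that of [10]. We take two steps from it: revealing caches and requested files in sequence [10, Lemma 7], and averaging over the next request [10, proof of Lemma 11]. The bounds of [9] and [10] then account for repeated requests through terms such as $(1-1/m)^j$, and these terms make the gap analysis laborious.

This paper contributes two simplifications.

1. We never count the files already revealed. They were decoded from the codeword and the revealed caches, so the cut-set idea of [1] bounds their entropy *by the rate itself*, plus the cache sizes. This gives a linear inequality for the rate, valid for every $L$ and every demand distribution.
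2. One choice of the number of users in that inequality gives the gap $2+2/(mq_m)$ for all $M<m$ at once, provided $q_m>0$.

Both are in Section IV, which is the whole converse. Section III proves achievability, which [8] states without proof, by the counting argument of [2]. There we fix a scanning order that the description of GCLC leaves open. Sections V and VI specialize to Zipf demands. Section VII, which the main result does not use, treats the scalar scheme of [8]. No result of the cited papers is used without proof.

## II. Network Model

We use the model of [8]. The library $W=(W_1,\dots,W_m)$ consists of files of $F$ bits. User $u\in\{1,\dots,n\}$ requests files $d_{u,1},\dots,d_{u,L}$. The entries of the request matrix $\mathsf D=(d_{u,l})$ are i.i.d. with distribution $\mathbf q$, where $q_1\ge\dots\ge q_m$. We assume $0\le M<m$, since $M=m$ needs no transmission. We use the conventions $m/0=\infty$ and $0^0=1$.

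**Definition 1 (Caching Scheme).** User $u$ stores $Z_u$, an arbitrary function of $W$ with at most $MF$ bits. The server then sends a binary string $X$, a function of $(W,\mathsf D)$, whose length is denoted $J$. User $u$ estimates its $L$ files from $(X,Z_u,\mathsf D)$. The rate and the error probability are

$$
R^{(F)}=\sup_W \frac{\mathbb E[J]}{F},\qquad P_e^{(F)}=\sup_W \mathbb P(\text{some user errs}),
$$

where the randomness is that of $\mathsf D$.

**Definition 2 (Optimal Rate).** $R^*$ is the infimum of $\limsup_{F\to\infty}R^{(F)}$ over all sequences of schemes with $P_e^{(F)}\to0$. A scheme is *order-optimal* if the ratio of its rate to $R^*$ stays below a constant independent of $n,m,M$, as $n,m\to\infty$.

Our bounds will hold for all finite parameters. The rate to be compared with $R^*$ is

$$
R^{\rm ub}=\min\Big\{L\Big(\frac mM-1\Big),\,Ln,\,m-M\Big\}.\tag{1}
$$

## III. Achievability

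### A. Random Popularity-Based Caching

Split each file into $B$ packets. Fix a distribution $\mathbf p$ with $x_f:=p_fM\le1$ for all $f$. Independently for each user and each file $f$, cache a uniformly random set of $\lfloor x_fB\rfloor$ packets of $f$. This is the RAP placement of [8], and UP is the case $p_f=1/m$.

**Lemma 1.** Suppose that each user independently caches a uniformly random subset of a finite set, containing a fixed fraction $x$ of its items. Fix $a$ items and a set $S$ of users. The number of these items cached by exactly the users in $S$ has mean $a\,x^{|S|}(1-x)^{n-|S|}$, and its variance is at most its mean.

*Proof.* The mean is immediate. A user caches two given items with probability at most $x^2$, and caches neither with probability at most $(1-x)^2$. Multiplying over the users shows that the $a$ indicator variables have nonpositive covariances. ∎

### B. Coded Multicast Delivery

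The conflict graph has a vertex $(\omega,u)$ for each packet $\omega$ that user $u$ requests and has not cached. There is an arc from $(\omega,u)$ to $(\omega',u')$ if $\omega'\ne\omega$ and $u$ has not cached $\omega'$. The *local number* of a proper coloring is the largest number of colors in a closed out-neighborhood. The length of the GCLC codeword is the smaller local number of the following two colorings [12].

*First coloring.* Label $(\omega,u)$ by the set $T$ consisting of $u$ and all users that cache $\omega$. Let $N_{u,T}$ count the vertices of user $u$ with label $T$. Each color class starts from an uncolored vertex and grows greedily into an independent set, by scanning the uncolored vertices whose label has the same size. The scanning order is not specified in [12]. **Throughout this paper, vertices with the same label as the starting vertex are scanned first.**

Vertices with the same label and different users are nonadjacent, because each user caches the other's packet. A class started at label $T$ therefore takes one vertex of that label from every user that still has one. So the number of colors $\nu_1$ satisfies

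$$
\nu_1\le\sum_{T\ne\emptyset}\ \max_{u\in T}N_{u,T}.\tag{2}
$$

Sending the XOR of the distinct packets in each class serves all users with $\nu_1$ transmissions.

*Second coloring.* Color each vertex by its packet. Among the packets of all requested files, let $\nu_2$ be the largest number that any one user has not cached. The local number is at most $\nu_2$.

To serve all users with $\nu_2$ transmissions, view packets as elements of $\mathbb F_{2^{F/B}}$, with $F$ large. Assign distinct field elements $\beta_\omega$ to the packets of the requested files, and send $\sum_\omega\beta_\omega^{\,i}\,\omega$ for $0\le i<\nu_2$. After subtracting its cached packets, each user has a Vandermonde system in at most $\nu_2$ unknowns.

For a given placement, define

$$
R_B=\frac1B\,\mathbb E_{\mathsf D}\min\{\nu_1,\nu_2\}.
$$

The two codes above achieve $R_B$ without error as $F\to\infty$. (If $B\nmid F$, the leftover bits are sent uncoded, at a cost of $o(F)$ bits.) Moreover, $R_B$ bounds the rate of GCLC from above. It therefore also bounds the rate of local chromatic index coding in [8], which uses the best coloring.

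### C. Achievable Rate

Let $g_\ell(f)=x_f^{\ell-1}(1-x_f)^{n-\ell+1}$, and define

$$
\psi=L\sum_{\ell=1}^n\binom n\ell\,\mathbb E\Big[\max_{u\le\ell}g_\ell(d_{u,1})\Big],\qquad
\phi=\sum_{f=1}^m(1-x_f)\big(1-(1-q_f)^{nL}\big).
$$

**Theorem 1.** For every $\varepsilon>0$, the random placement satisfies $R_B\le\min\{\psi,\phi\}+\varepsilon$ with probability tending to $1$ as $B\to\infty$.

*Proof.* Let $K(f,S)$ count the packets of file $f$ cached by exactly the users in $S$. For $u\in T$ we have $N_{u,T}\le\sum_l K(d_{u,l},T\setminus\{u\})$. By Lemma 1 and Chebyshev's inequality, $K(f,T\setminus\{u\})/B\to g_{|T|}(f)$ in probability. There are finitely many triples $(f,T,u)$. So by (2), with probability tending to $1$, every request matrix satisfies

$$
\frac{\nu_1}B\le\sum_{T\neq\emptyset}\sum_{l=1}^L\max_{u\in T}g_{|T|}(d_{u,l})+\varepsilon .
$$

Also $\nu_2/B\le\sum_{f\text{ requested}}(1-x_f)+m/B$. Average both bounds over $\mathsf D$. ∎

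This is [8, Theorem 1], with one correction. In the notation of that paper $\phi=\bar m-M\bar M$, whereas it prints $\bar m-\bar M$. Our form implies the printed one when $M\ge1$. The factor $M$ cannot be dropped in general, as the case $M=0$ shows.

**Corollary 1.** For every $\mathbf q$, the rate of UP-GCLC as $B\to\infty$ is at most $R^{\rm ub}$. In particular, $R^*\le R^{\rm ub}$.

*Proof.* Here every $x_f$ equals $x=M/m$. Hence $\phi\le m-M$, and

$$
\psi=L\sum_{\ell=1}^n\binom n\ell x^{\ell-1}(1-x)^{n-\ell+1}
=L\sum_{i=1}^n(1-x)^i\le L\min\Big\{n,\frac mM-1\Big\}.\tag{3}
$$

For the last claim, fix a placement that meets the bound of Theorem 1, and let $\varepsilon\to0$. ∎

## IV. Converse

### A. Lower Bound

**Theorem 2.** For every demand distribution,

$$
R^*\ \ge\ R^{\rm lb}:=\max_{1\le k\le n}\ \frac{kLq_m}{1+kLq_m}\Big(m-\frac{k+1}2M\Big).
$$

*Proof.* Take a sequence of schemes with bounded rate and $P_e^{(F)}\to0$. We may assume that no user ever errs. Indeed, the server can simulate the decoders, prefix a flag bit, and send the whole library whenever a decoder would fail. This adds at most $1/F+mP_e^{(F)}=o(1)$ to the rate.

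Let the files be independent, uniform, and independent of $\mathsf D$. Measure entropy in units of $F$ bits, and put $r=H(X\mid\mathsf D)$. A binary string of mean length $\lambda$ has at most $\lambda+\log_2(e(1+\lambda))$ bits of entropy, where the second term bounds the entropy of its length. Hence $r\le R^{(F)}+o(1)$.

Fix $k$. List the requests of users $1,\dots,k$, user by user, as $d_1,\dots,d_{kL}$. Request $j$ belongs to user $u_j=\lceil j/L\rceil$. Put

$$
Y_j=(Z_1,\dots,Z_{u_j},\,W_{d_1},\dots,W_{d_{j-1}}).
$$

We show that

$$
\begin{aligned}
r\ &\overset{(a)}{\ge}\ \sum_{j=1}^{kL}H(W_{d_j}\mid Y_j,\mathsf D)\\
&\overset{(b)}{\ge}\ q_m\sum_{j=1}^{kL}H(W\mid Y_j,\mathsf D)\\
&\overset{(c)}{\ge}\ q_m\sum_{j=1}^{kL}(m-u_jM-r)\ =\ kLq_m\Big(m-\frac{k+1}2M-r\Big).
\end{aligned}\tag{4}
$$

(a) User $u_j$ decodes $W_{d_j}$, so

$$
H(W_{d_j}\mid Y_j,\mathsf D)=H(X\mid Y_j,\mathsf D)-H(X\mid Y_j,W_{d_j},\mathsf D).
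$$

Since $Y_{j+1}$ contains $(Y_j,W_{d_j})$, these differences sum to at most $H(X\mid Y_1,\mathsf D)\le r$.

(b) The law of $(W,Y_j)$ given $\mathsf D$ depends only on $d_1,\dots,d_{j-1}$, and $d_j$ is independent of these. Averaging over $d_j$ and using subadditivity gives

$$
H(W_{d_j}\mid Y_j,\mathsf D)=\sum_f q_f\,H(W_f\mid Y_j,\mathsf D)\ge q_m\,H(W\mid Y_j,\mathsf D).
$$

(c) Given $\mathsf D$, all of $Y_j$ can be computed from $Z_1,\dots,Z_{u_j}$ and $X$. Hence $H(Y_j\mid\mathsf D)\le u_jM+r$, while $H(W\mid\mathsf D)=m$.

Solve (4) for $r$ and let $F\to\infty$. ∎

### B. Multiplicative Gap

**Theorem 3 (Main Theorem).** For all $n,m,L\ge1$, all $0\le M<m$, and every $\mathbf q$ with $q_m>0$,

$$
R^{\rm lb}\le R^*\le R^{\rm ub}\le\Big(2+\frac2{mq_m}\Big)R^{\rm lb}.
$$

*Proof.* Only the last inequality remains. Let $t=\min\{n,\,m/M-1\}>0$, so that $R^{\rm ub}=\min\{Lt,\,m-M\}$. Take

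$$
k=\lceil t\rceil\in\{1,\dots,n\},\qquad A=m-\frac{k+1}2M.
$$

Since $t\le k<t+1$ and $(t+1)M\le m$,

$$
2A=(m-M)+(m-kM)\ \ge\ m-M,
$$

$$
\frac{2kA}m\ \ge\ k\Big(2-\frac{k+1}{t+1}\Big)=t+\frac{(k-t)(t+1-k)}{t+1}\ \ge\ t .
$$

Therefore

$$
\frac{R^{\rm ub}}{R^{\rm lb}}\le\frac{R^{\rm ub}}A\Big(1+\frac1{kLq_m}\Big)\le\frac{m-M}A+\frac t{kAq_m}\le2+\frac2{mq_m}.\qquad∎
$$

## V. Uniform Demand Distribution ($\alpha=0$)

Here $mq_m=1$, so Corollary 1 and Theorem 3 give the following.

**Corollary 2.** For uniform demands and all $n,m,L$ and $M<m$, the rate of UP-GCLC as $B\to\infty$ is at most $R^{\rm ub}\le4R^{\rm lb}\le4R^*$.

This proves [8, Theorem 2]. It also proves every gap in [8, Theorem 3], with our explicit $R^{\rm lb}$ in place of the lower bound omitted there. Tables I and II of [8] bound $c_1$ or $c_2$ times the gap by integers between $2$ and $12$, where $c_1,c_2\le(1-e^{-1})^2<0.4$. Each tabulated gap therefore exceeds $5$. The hypotheses $n,m\to\infty$ and $M\le(1-\varepsilon)m$ are not needed.

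## VI. Nonuniform Demand Distribution ($\alpha\in(0,1)$)

**Corollary 3.** Let $q_f=f^{-\alpha}/\sum_{i=1}^m i^{-\alpha}$ with $0<\alpha<1$. For all $n,m,L$ and $M<m$, the rate of UP-GCLC as $B\to\infty$ is at most

$$
R^{\rm ub}\le\Big(2+\frac2{1-\alpha}\Big)R^* .
$$

*Proof.* We have $\sum_{i=1}^m i^{-\alpha}\le\int_0^m s^{-\alpha}\,ds=m^{1-\alpha}/(1-\alpha)$. Hence $mq_m\ge1-\alpha$, and Theorem 3 applies. ∎

This proves [8, Theorem 4], again without the restriction $M\le(1-\varepsilon)m$. For $\alpha\in[0,1)$ the same factor holds for RAP-GCLC with the $\mathbf p$ that minimizes the bound of Theorem 1, since UP is one of the candidates.

The dependence on $mq_m$ is unavoidable in a bound valid for all parameters. Take $n=L=1$ and $M=m-1$. Caching the $m-1$ most popular files gives $R^*\le q_m$. UP leaves a fraction $1/m$ of every file uncached, so its gap is at least $1/(mq_m)$. The factor in Theorem 3 is at most four times this.

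## VII. Scalar Random Caching Placement

Lemma 1 also covers the scheme with $B=1$, in which each user independently caches $M$ whole files chosen uniformly at random.

**Theorem 4.** Let $M$ be an integer with $0<M<m$. Put $x=M/m$ and $\gamma=L(1-x)\min\{x,1-x\}^{n-1}$. For any request matrix with $L$ distinct files per user, the rate of GCLC, averaged over the scalar placement, is at most $(1+\sqrt{n/\gamma})\,R^{\rm ub}$.

*Proof.* By Lemma 1, for $u\in T$ the count $N_{u,T}$ has mean $a_T=Lx^{|T|-1}(1-x)^{n-|T|+1}\ge\gamma$ and variance at most $a_T$. Thus

$$
\mathbb E\max_{u\in T}N_{u,T}\le a_T+\Big(\sum_{u\in T}\operatorname{Var}N_{u,T}\Big)^{1/2}\le\big(1+\sqrt{n/\gamma}\big)a_T .
$$

Sum over $T$, and use (2) and (3) to bound $\mathbb E\,\nu_1$. Finally, $\nu_2\le m-M$ always holds. ∎

The growth conditions on $L$ in [8, Theorem 5] say exactly that $\gamma/n\to\infty$. Under them, Theorem 4 gives the bound $(1+o(1))R^{\rm ub}$ stated there.
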